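\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diag}{diag}

\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\vec{x}}
\newcommand{\y}{\vec{y}}
\newcommand{\z}{\vec{z}}
\newcommand{\e}{\vec{e}}
\newcommand{\w}{\vec{w}}
\newcommand{\vb}{\vec{b}}
\newcommand{\vc}{\vec{c}}
\newcommand{\vr}{\vec{r}}
\newcommand{\vs}{\vec{s}}
\newcommand{\vt}{\vec{t}}
\newcommand{\vxi}{\vec{\xi}}
\newcommand{\zero}{\vec{0}}
\newcommand{\dx}{\vec{\Delta x}}
\newcommand{\dy}{\vec{\Delta y}}
\newcommand{\dz}{\vec{\Delta z}}
\newcommand{\du}{\vec{\Delta u}}
\newcommand{\dv}{\vec{\Delta v}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Analysis of Inexact Potential Reduction for Linear Programming}
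\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schork and Gondzio showed that a feasible and an infeasible potential reduction
method for linear programming keep their iteration bounds when the Newton system
is solved inexactly. A shorter, self-contained proof of both results is given.
The computed direction is bounded by orthogonality, without reference to the
exact direction, and one step size formula then serves both methods. The
argument also removes the upper bound on the potential parameter in the
infeasible method and admits a weaker condition on the residual.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An interior point method for linear programming spends most of its time on Newton
systems, and for large problems it can pay to solve these only approximately.
Schork and Gondzio \cite{schork2016} found conditions on the residual under
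which two potential reduction methods keep their iteration bounds: the feasible
method of Kojima, Mizuno and Yoshise \cite{kojima1991} and the infeasible method
of Mizuno, Kojima and Todd \cite{mizuno1995}.

This paper gives a simpler proof of the two theorems in \cite{schork2016}, for
the same algorithms with the same constants. The original proof solves the
Newton system by projections, bounds the relative error in the computed
direction and carries over estimates for the exact direction. It quotes three
lemmas from \cite{mizuno1995} and then analyses a different step size for each
algorithm.

The proof below never uses the exact direction. It shows that the scaled
direction is at most $K$ times as long as the right-hand side of the scaled
complementarity equations, and that any such bound yields a step which lowers
the potential by a multiple of $1/K^2$. The two theorems correspond to two
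values of $K$. Only complementary slackness and elementary inequalities are used
without proof. The origin of the individual ideas is discussed in
Section~\ref{sec:discussion}.

For an $m\times n$ matrix $A$ of rank $m$, consider the dual pair of linear
programs
\begin{alignat}{2}
  \label{eq:primal}
  &\text{minimize }\vc^T\x &\quad& \text{subject to }A\x=\vb,\;\x\ge\zero, \\
  \label{eq:dual}
  &\text{maximize }\vb^T\y && \text{subject to }A^T\y+\z=\vc,\;\z\ge\zero.
\end{alignat}
Fix $\nu\ge\sqrt n$ and write $N:=n+\nu$. Progress at a point with
$\x,\z>\zero$ is measured by the Tanabe-Todd-Ye potential
\cite{tanabe1988,todd1990}
\begin{equation*}
  \phi(\x,\z) := N\ln(\x^T\z) - \sum_{i=1}^n\ln(x_iz_i) - n\ln n.
\end{equation*}
Let $X:=\diag(\x)$, $Z:=\diag(\z)$, $\e:=(1,\dots,1)^T$ and $\mu:=\x^T\z/N$. An
\emph{inexact direction} at $(\x,\y,\z)$ with residual $\vxi_0$ is a solution to
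\begin{equation}
  \label{eq:newton}
  \begin{bmatrix}A&0&0 \\ 0&A^T&I \\ Z&0&X\end{bmatrix}
  \begin{pmatrix}\dx \\ \dy \\ \dz\end{pmatrix} =
  \begin{pmatrix}\vb-A\x \\ \vc-A^T\y-\z \\ \mu\e-X\z+\vxi_0\end{pmatrix}.
\end{equation}
A \emph{step size} is a number $\alpha>0$ for which $\x+\alpha\dx$ and
$\z+\alpha\dz$ are positive.

\section{The Inexact Potential Reduction Algorithms}
\label{sec:algorithms}

We write $(\x,\y,\z)$ for the current iterate $(\x^k,\y^k,\z^k)$ and use the
usual scaling
\begin{gather*}
  D:=X^{1/2}Z^{-1/2}, \quad W:=(XZ)^{1/2}, \quad \w:=W\e, \\
  \du:=D^{-1}\dx, \quad \dv:=D\dz, \quad \vxi:=W^{-1}\vxi_0.
\end{gather*}
Then $\norm{\w}^2=\x^T\z=N\mu$ and
\begin{equation}
  \label{eq:scaled}
  \x+\alpha\dx=D(\w+\alpha\du), \quad \z+\alpha\dz=D^{-1}(\w+\alpha\dv).
\end{equation}
The last block row of \eqref{eq:newton} becomes
\begin{equation}
  \label{eq:sum}
  \du+\dv=\vr+\vxi, \quad\text{where}\quad \vr:=\mu W^{-1}\e-\w.
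\end{equation}
For a parameter $\kappa\in[0,1)$, and with Euclidean norms, the conditions of
\cite{schork2016} read
\begin{subequations}
  \begin{align}
    \label{eq:cond1}
    -\vr^T\vxi &\le \kappa\norm{\vr}^2, \\
    \label{eq:cond2}
    \norm{\vxi} &\le \kappa\min(\norm{\du},\norm{\dv}), \\
    \label{eq:cond3}
    -\w^T\vxi &\le \kappa n\mu.
  \end{align}
\end{subequations}
All three hold for $\vxi=\zero$.

The first algorithm starts from a strictly feasible point, that is, a feasible
point of \eqref{eq:primal}--\eqref{eq:dual} with $\x,\z>\zero$.

\begin{algorithm}
  \label{alg:feasible}
  The input is a strictly feasible $(\x^0,\y^0,\z^0)$ and parameters $\eps>0$,
  $\nu\ge\sqrt n$, $\kappa\in[0,1)$. With $\delta:=0.15(1-\kappa)^4$, repeat for
  $k=0,1,\dots$
  \begin{enumerate}
    \item Stop if $\x^T\z\le\eps$.
    \item Take any inexact direction that obeys \eqref{eq:cond1} and
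      \eqref{eq:cond2}.
    \item Take any step size $\alpha=\alpha^k$ with
      \begin{equation}
        \label{eq:decrease}
        \phi(\x+\alpha\dx,\z+\alpha\dz)\le\phi(\x,\z)-\delta.
      \end{equation}
    \item Move to $(\x,\y,\z)+\alpha^k(\dx,\dy,\dz)$.
  \end{enumerate}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~1]{schork2016}}]
  \label{thm:feasible}
  Assume that $\kappa$ does not depend on $n$, and that $L\ge0$ satisfies
  $\phi(\x^0,\z^0)=O(\nu L)$ and $\ln(1/\eps)=O(L)$. Then step 3 of
  Algorithm~\ref{alg:feasible} can always be carried out, and the algorithm
  stops after $O(\nu L)$ iterations.
\end{theorem}

The second algorithm needs no feasible point. It is given a number $\rho$
instead, which is a guess for the size of a solution. In \cite{schork2016} it
has the further restriction $\nu\le2n$, which is dropped here.

\begin{algorithm}
  \label{alg:infeasible}
  The input is $\rho>0$, $\eps>0$, $\nu\ge\sqrt n$ and $\kappa\in[0,1)$. With
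  $(\x^0,\y^0,\z^0):=\rho(\e,\zero,\e)$ and $\delta:=(1-\kappa)^4/(1600N^2)$,
  repeat for $k=0,1,\dots$
  \begin{enumerate}
    \item Stop if $\x^T\z\le\eps$.
    \item Take any inexact direction that obeys
      \eqref{eq:cond1}--\eqref{eq:cond3}.
    \item Take any step size $\alpha=\alpha^k\le1$ with \eqref{eq:decrease} and
      \begin{equation}
        \label{eq:gap}
        (\x+\alpha\dx)^T(\z+\alpha\dz)\ge(1-\alpha)\x^T\z,
      \end{equation}
      or stop if there is none.
    \item Move to $(\x,\y,\z)+\alpha^k(\dx,\dy,\dz)$.
  \end{enumerate}
\end{algorithm}

The bound $\alpha^k\le1$ is implicit in \cite{schork2016}; see
Remark~\ref{rem:step}. We denote the infeasibility of the $k$-th iterate by
$\vec{f}^k:=(A\x^k-\vb,\,A^T\y^k+\z^k-\vc)$.

\begin{theorem}[{\cite[Theorem~2]{schork2016}}]
  \label{thm:infeasible}
  Assume that $\kappa$ does not depend on $n$, and that $L\ge\ln n$ satisfies
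  $\rho=O(L)$ and $\ln(1/\eps)=O(L)$. Then Algorithm~\ref{alg:infeasible} stops
  after $O(\nu(n+\nu)^2L)$ iterations. A stop in step 1 gives an
  $\eps$-approximate solution, in the sense that
  \begin{equation}
    \label{eq:approx}
    (\x^k)^T\z^k\le\eps, \qquad
    \lVert\vec{f}^k\rVert\le\eps\,\lVert\vec{f}^0\rVert/(\x^0)^T\z^0.
  \end{equation}
  A stop in step 3 proves that \eqref{eq:primal}--\eqref{eq:dual} has no optimal
  solution $(\x^*,\y^*,\z^*)$ with $\norm{(\x^*,\z^*)}_\infty\le\rho$.
\end{theorem}

Both proofs measure the length of the direction by
\begin{equation*}
  \sigma:=\max(\norm{\du+\dv},\norm{\du-\dv}),
\end{equation*}
so that
\begin{equation}
  \label{eq:sigma}
  \sigma^2=\norm{\du}^2+\norm{\dv}^2+2\,|\du^T\dv|.
\end{equation}
The next lemma bounds $\sigma$ whenever nonnegative shifts make $\du$ and $\dv$
orthogonal. It takes the place of the error analysis in \cite{schork2016}.

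\begin{lemma}
  \label{lem:length}
  Assume \eqref{eq:cond2}. If $\vs,\vt\ge\zero$ and $(\du+\vs)^T(\dv+\vt)=0$,
  then
  \begin{equation*}
    (1-\kappa)\sigma\le\norm{\vr}+2\norm{\vs+\vt}.
  \end{equation*}
\end{lemma}
\begin{proof}
  The sum and the difference of two orthogonal vectors have the same norm, and
  $\norm{\vs-\vt}\le\norm{\vs+\vt}$ by nonnegativity. Hence
  \begin{equation*}
    \norm{\du-\dv}\le\norm{\du+\dv+\vs+\vt}+\norm{\vs-\vt}
    \le\norm{\du+\dv}+2\norm{\vs+\vt}.
  \end{equation*}
  With \eqref{eq:sum} this gives
  $\sigma\le\norm{\vr}+\norm{\vxi}+2\norm{\vs+\vt}$, and
  $\norm{\vxi}\le\kappa\sigma$ by \eqref{eq:cond2} and \eqref{eq:sigma}.
\end{proof}

\section{Proof of Theorem~\ref{thm:feasible}}
\label{sec:proof1}

The two lemmas of this section hold at feasible and infeasible iterates alike.
Define
\begin{equation*}
  \omega:=\min\bigl(w_1,\dots,w_n,\sqrt{2\mu}\bigr).
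\end{equation*}
Apart from the entry $\sqrt{2\mu}$, the first lemma is the classical estimate of
\cite{kojima1991}.

\begin{lemma}
  \label{lem:rbound}
  $\omega^2\norm{\vr}^2\ge\frac34\mu^2$.
\end{lemma}
\begin{proof}
  The vector $\vec{p}:=\mu W^{-1}\e-(n/N)\w$ is orthogonal to $\w$, and
  $\vr=\vec{p}-(\nu/N)\w$. Thus $\norm{\vr}^2=\norm{\vec{p}}^2+\nu^2\mu/N$. If
  $\omega^2=2\mu$, the second term suffices because $N\le2\nu^2$. Otherwise
  $\omega=w_j$ for some $j$, and with $\tau:=nw_j^2/(N\mu)$ and $\nu^2\ge n$ we
  get
  \begin{equation*}
    \omega^2\norm{\vr}^2\ge(w_jp_j)^2+nw_j^2\mu/N
    =\mu^2\bigl((1-\tau)^2+\tau\bigr)\ge\tfrac34\mu^2. \qedhere
  \end{equation*}
\end{proof}

The second lemma provides the step size for both algorithms.

\begin{lemma}
  \label{lem:step}
  Assume \eqref{eq:cond1}, and let $\sigma\le K\norm{\vr}$ with $K\ge1$. Then
  \begin{equation*}
    \alpha:=\frac{(1-\kappa)\mu}{4K^2\norm{\vr}^2}
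  \end{equation*}
  is a step size less than $1$ which lowers $\phi$ by at least
  $(1-\kappa)^2/(6K^2)$. Under \eqref{eq:cond3} it also satisfies
  \eqref{eq:gap}.
\end{lemma}
\begin{proof}
  The bound on $\sigma$ and Lemma~\ref{lem:rbound} give, respectively,
  \begin{equation}
    \label{eq:alpha}
    \frac{\alpha\sigma^2}{\mu}\le\frac{1-\kappa}{4}, \qquad
    \frac{\alpha\mu}{\omega^2}\le\frac{1-\kappa}{3K^2}.
  \end{equation}
  The second inequality implies $\alpha\le2/3$, and the product of the two is
  $(\alpha\sigma/\omega)^2\le(1-\kappa)^2/(12K^2)$. In particular all the
  numbers $\alpha\Delta u_i/w_i$ and $\alpha\Delta v_i/w_i$ lie in
  $[-\frac12,\frac12]$, so $\alpha$ is a step size by \eqref{eq:scaled}.

  The step changes $\x^T\z=N\mu$ by
  $h:=\alpha\w^T(\du+\dv)+\alpha^2\du^T\dv$. We use $\ln(1+t)\le t$ for $t>-1$
  and $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$. By \eqref{eq:scaled} the change
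  in $\phi$ is
  \begin{align*}
    &N\ln\Bigl(1+\frac{h}{N\mu}\Bigr)
      -\sum_{i=1}^n\ln\Bigl(1+\frac{\alpha\Delta u_i}{w_i}\Bigr)
      -\sum_{i=1}^n\ln\Bigl(1+\frac{\alpha\Delta v_i}{w_i}\Bigr) \\
    &\quad\le\frac{h}{\mu}-\alpha\e^TW^{-1}(\du+\dv)
      +\alpha^2\,\frac{\norm{\du}^2+\norm{\dv}^2}{\omega^2} \\
    &\quad=-\frac{\alpha}{\mu}\vr^T(\vr+\vxi)
      +\alpha^2\left(\frac{\du^T\dv}{\mu}
      +\frac{\norm{\du}^2+\norm{\dv}^2}{\omega^2}\right) \\
    &\quad\le-\frac{\alpha}{\mu}(1-\kappa)\norm{\vr}^2
      +\frac{\alpha^2\sigma^2}{\omega^2}
      \;\le\;\frac{(1-\kappa)^2}{K^2}\Bigl(-\frac14+\frac1{12}\Bigr)
      =-\frac{(1-\kappa)^2}{6K^2},
  \end{align*}
  where the last line uses \eqref{eq:cond1}, $1/\mu\le2/\omega^2$ and
  \eqref{eq:sigma}.

  Inequality \eqref{eq:gap} says that $h/\alpha+N\mu\ge0$. Since
  $\w^T\vr=(n-N)\mu$, condition \eqref{eq:cond3} and \eqref{eq:alpha} give
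  \begin{equation*}
    h/\alpha+N\mu=n\mu+\w^T\vxi+\alpha\du^T\dv
    \ge(1-\kappa)n\mu-\alpha\sigma^2>0. \qedhere
  \end{equation*}
\end{proof}

To prove Theorem~\ref{thm:feasible}, note that at a feasible iterate $A\dx=\zero$
and $\dz=-A^T\dy$. Hence the next iterate is feasible too, and
$\du^T\dv=\dx^T\dz=0$. Lemma~\ref{lem:length} with $\vs=\vt=\zero$ allows
$K=1/(1-\kappa)$ in Lemma~\ref{lem:step}. The resulting step lowers $\phi$ by at
least $(1-\kappa)^4/6>\delta$, so step 3 can be carried out.

The inequality of arithmetic and geometric means gives
$\phi(\x,\z)\ge\nu\ln(\x^T\z)$. If the algorithm does not stop in step 1 of
iteration $k$, then $\nu\ln\eps<\phi(\x^k,\z^k)\le\phi(\x^0,\z^0)-k\delta$, that
is,
\begin{equation}
  \label{eq:count}
  k<\bigl(\phi(\x^0,\z^0)+\nu\ln(1/\eps)\bigr)/\delta.
\end{equation}
The right-hand side is $O(\nu L)$, and the theorem is proved. \qed

\section{Proof of Theorem~\ref{thm:infeasible}}
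\label{sec:proof2}

In iteration $k$ let $\theta:=\prod_{j<k}(1-\alpha^j)\in[0,1]$. A step of size
$\alpha$ multiplies the infeasibility by $1-\alpha$, by \eqref{eq:newton}, and
multiplies $\x^T\z$ by at least $1-\alpha$, by \eqref{eq:gap}. Therefore
\begin{equation}
  \label{eq:invariant}
  \vec{f}^k=\theta\vec{f}^0, \qquad
  \x^T\z\ge\theta\,(\x^0)^T\z^0=\theta n\rho^2.
\end{equation}
It remains to find the shifts for Lemma~\ref{lem:length}.

\begin{lemma}
  \label{lem:shift}
  If \eqref{eq:primal}--\eqref{eq:dual} has an optimal solution
  $(\x^*,\y^*,\z^*)$ with $\norm{(\x^*,\z^*)}_\infty\le\rho$, then every
  direction in Algorithm~\ref{alg:infeasible} satisfies
  $(1-\kappa)\sigma\le6N\norm{\vr}$.
\end{lemma}
\begin{proof}
  Put
  \begin{equation*}
    \bar{\x}:=\theta(\rho\e-\x^*), \quad \bar{\z}:=\theta(\rho\e-\z^*), \quad
    \hat{\x}:=\x^*+\bar{\x}, \quad \hat{\z}:=\z^*+\bar{\z},
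  \end{equation*}
  so that $\zero\le\bar{\x}\le\hat{\x}\le\rho\e$ and
  $\zero\le\bar{\z}\le\hat{\z}\le\rho\e$. For each $i$ complementary slackness
  makes one of $\hat x_i$, $\hat z_i$ equal to $\theta\rho$. Hence
  $\hat{\x}^T\hat{\z}\le\theta n\rho^2\le\x^T\z$.

  The equation in \eqref{eq:invariant} reads $A\x-\vb=A\bar{\x}$ and
  $A^T\y+\z-\vc=\bar{\z}-\theta A^T\y^*$. Together with \eqref{eq:newton} it
  shows that $\dx+\bar{\x}$ and $\x-\hat{\x}$ lie in the null space of $A$,
  while $\dz+\bar{\z}$ and $\z-\hat{\z}$ lie in the range of $A^T$. Thus
  \begin{equation*}
    (\dx+\bar{\x})^T(\dz+\bar{\z})=0, \qquad (\x-\hat{\x})^T(\z-\hat{\z})=0.
  \end{equation*}
  By the first relation Lemma~\ref{lem:length} applies to the nonnegative
  vectors $\vs:=D^{-1}\bar{\x}$ and $\vt:=D\bar{\z}$. By the second,
  \begin{align*}
    \omega\norm{\vs+\vt}\le\w^T(\vs+\vt)&=\z^T\bar{\x}+\x^T\bar{\z} \\
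    &\le\z^T\hat{\x}+\x^T\hat{\z}=\x^T\z+\hat{\x}^T\hat{\z}\le2N\mu.
  \end{align*}
  Lemmas~\ref{lem:length} and~\ref{lem:rbound} now give
  \begin{equation*}
    (1-\kappa)\sigma\le\norm{\vr}+4N\mu/\omega
    \le\bigl(1+8N/\sqrt3\bigr)\norm{\vr}\le6N\norm{\vr}. \qedhere
  \end{equation*}
\end{proof}

If a solution as in the lemma exists, then Lemma~\ref{lem:step} applies with
$K=6N/(1-\kappa)$. It gives a step size less than $1$ which satisfies
\eqref{eq:gap} and lowers $\phi$ by at least $(1-\kappa)^4/(216N^2)>\delta$. A
stop in step 3 therefore excludes such a solution. At a stop in step 1,
\eqref{eq:invariant} gives $\theta\le\eps/(\x^0)^T\z^0$ and hence
\eqref{eq:approx}. Finally, whether or not a solution exists, every completed
iteration lowers $\phi$ by at least $\delta$, so \eqref{eq:count} applies. Since
$\phi(\x^0,\z^0)=\nu\ln(n\rho^2)$, it becomes
\begin{equation*}
  k<\nu\ln(n\rho^2/\eps)/\delta=O(\nu N^2L).
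\end{equation*}
This proves Theorem~\ref{thm:infeasible}. \qed

\begin{remark}
  \label{rem:step}
  The bound $\alpha^k\le1$ is not written out in \cite{schork2016}, but the
  derivation of \eqref{eq:approx} there relies on $\theta\ge0$, and the bound
  cannot be omitted. Take $m=n=1$, $A=c=1$, $b=1/2$ and $\rho=\nu=1$. The first
  exact direction has $\Delta x=-1/2$ and $\Delta z=0$. For small $\eps$ the
  step $\alpha=2-2\eps$ satisfies \eqref{eq:decrease} and \eqref{eq:gap}, and
  it ends at $xz=\eps$ with primal infeasibility $1/2-\eps$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Each of the conditions \eqref{eq:cond1}--\eqref{eq:cond3} enters the proof in
one place. Condition \eqref{eq:cond1} bounds the linear term in
Lemma~\ref{lem:step}, and \eqref{eq:cond3} secures \eqref{eq:gap}. Condition
\eqref{eq:cond2} is used only through $\norm{\vxi}\le\kappa\sigma$. Both
theorems therefore remain true when the minimum in \eqref{eq:cond2} is replaced
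by the maximum. The minimum gives the separate relative error bounds for $\du$
and $\dv$ in \cite[Lemma~1]{schork2016}, but convergence does not depend on
them. If the minimum is kept, then $\norm{\vxi}\le\sigma/\sqrt2$ by
\eqref{eq:sigma}, so the factor $1-\kappa$ in Lemmas~\ref{lem:length}
and~\ref{lem:shift} can be replaced by $1/4$. One can then take $K=4$ and
$K=24N$, and the guaranteed decrease is proportional to $(1-\kappa)^2$ instead
of $(1-\kappa)^4$.

The algorithms, the residual conditions and the two theorems are due to Schork
and Gondzio \cite{schork2016}. Their closing discussion already notes that at a
feasible iterate orthogonality bounds the inexact direction, provided that
$\norm{\vxi}$ is at most a multiple of $\norm{\vr}$. The quadratic estimate of a
logarithmic potential goes back to Karmarkar \cite{karmarkar1984}. Its
primal-dual form and the proof of Lemma~\ref{lem:rbound} follow
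\cite{kojima1991} and \cite[Chapter~4]{wright1997}, and the use of
\eqref{eq:gap} and \eqref{eq:invariant} follows \cite{mizuno1995}. The two
orthogonality relations in Lemma~\ref{lem:shift} are standard tools for
infeasible path-following methods; see \cite{zhang1994,mizuno1994} and
\cite[Chapter~6]{wright1997}.

The present paper contributes the way in which these tools are combined. The
shift is applied to the computed direction, and the residual is absorbed into
$\sigma$, which eliminates the exact direction and the projections. The choice
of $\sigma$ and the cap $\sqrt{2\mu}$ in $\omega$ collect all second order terms
in $\sigma^2/\omega^2$, which makes $\nu\le2n$ unnecessary. The step size is
chosen so that $\alpha\sigma^2\le(1-\kappa)\mu/4$ for every $K$, so that
\eqref{eq:gap} needs no further estimate of the direction.

Residuals in the complementarity equations were studied earlier for infeasible
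path-following methods in \cite{monteiro2003,aljeiroudi2009}. There the iterates
stay in a neighbourhood of the central path and the residual is bounded in terms
of $\x^T\z$. A residual bound tied to the duality gap is also used in
\cite{cafieri2007}, which proves convergence of an infeasible inexact potential
reduction method for convex quadratic programming. Condition \eqref{eq:cond2} is
of a different kind, because it compares the residual with the direction that is
being computed. Lemma~\ref{lem:length} shows that this costs only a factor
$1/(1-\kappa)$ in the bound on that direction.

\end{document}
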